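# Interpolated Quantile Estimators: Sharp Efficiency Bounds under Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much asymptotic variance can be saved, under log-concavity, by adding a quadratic, Huber or bisquare term to the check loss. The benchmark is the empirical quantile with the same limit. Maanan et al. (2026) found maximal savings of 36%, 45% and 57% in three log-concave examples. We prove that, over all log-concave distributions and all tuning parameters, the supremum is exactly 2/3 for each family.

This follows from a general inequality. Let the score $\Psi$ have the sign of the residual, and let $|\Psi(u)|/|u|^\gamma$ be nonincreasing in $|u|$ on each half-line, where $0<\gamma\le1$. For log-concave distributions the variance ratio is then at least $1/(2\gamma+1)$, with equality only for uniform distributions and asymmetric power scores. The Hodges–Lehmann constant $1/3$ thus holds at every quantile level and without symmetry, including for expectiles and redescending scores. The inequality is false for every $\gamma>1$, and for $\gamma=1$ it fails at every generalized Pareto distribution with positive shape. For nondecreasing scores with $\gamma=1$ and densities with $f^{-\xi/(1+\xi)}$ convex, the best constant lies between $(3+3\xi+\xi^2)^{-1}$ and $(1+\xi)^{-2}$.

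**MSC2020 subject classifications:** 62G20, 62G30, 62F35, 60E15, 62J05.

## 1 Introduction

The estimating equations of empirical quantiles and regression quantiles (Koenker and Bassett, 1978) use only the signs of the residuals. This gives robustness at some cost in precision, and many estimators try to recover that precision by using the size of the residuals as well. Examples are Huber's (1964) estimator, expectiles (Newey and Powell, 1987), M-quantiles (Breckling and Chambers, 1988) and $L^r$-quantiles (Chen, 1996). The efficiency of such estimators relative to quantiles is usually computed one distribution at a time (Efron, 1991; Atanane et al., 2025).

Maanan et al. (2026) add a quadratic, Huber or bisquare term to the check loss. The resulting estimator converges to a quantile at an effective level that depends on the distribution, and they study the ratio $R$ of its asymptotic variance to that of the empirical quantile at this level. For quadratic interpolation, their smallest ratios are about $0.64$, $0.55$ and $0.43$ for the Gaussian, Laplace and exponential distributions. All three are log-concave. These examples leave open how small $R$ can be, and whether the robust penalties, or the asymmetric ones suggested in that paper, can go further.

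Bounds over whole classes of distributions are classical at the center. Hodges and Lehmann (1956) showed, in the language of tests, that for symmetric unimodal laws the asymptotic variance of the mean is at least one third of that of the median. Bickel (1965) and Loh (1984) obtained related bounds for other estimators of a center of symmetry. For asymmetric log-concave laws, Fradelizi (1999) and Bobkov (1999) sharply compared the variance with the density at the mean and at the median. Feng et al. (2024) found the best convex loss for a given density. Their loss has unrestricted growth, so under log-concavity their bound is the inverse Fisher information, which can be an arbitrarily small fraction of the quantile variance.

We give a sharp bound that holds simultaneously for all levels, all log-concave laws, and all scores whose weight $\Psi(u)/u$ is nonnegative and decreases away from zero. To our knowledge it is new even for expectiles. The classical argument uses $f\le f(q)$, where $q$ is the target, and this fails unless $q$ is a mode. We replace it by an inequality for each side of $q$ that is affine in a slope parameter. The two slopes have weighted average zero, so they cancel when the inequalities are added.

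There are four contributions. First, we prove a variance bound for convex losses of this type that needs only a bounded continuous density (Theorem 1). Second, we show that under log-concavity it extends to redescending scores, and we identify all cases of equality (Theorem 2). In particular, the infimum of $R$ is $1/3$ for each of the three interpolated families (Corollary 1). Third, we show that the hypotheses are needed and bound the best constant for convex losses under polynomial tails (Theorem 3). Finally, for quadratic interpolation, we find the asymptotic size of the best log-concave gain at extreme levels and the exact best gain over symmetric unimodal laws.

Section 2 defines the scores and the efficiency ratio. Sections 3 and 4 treat convex and redescending losses. Section 5 examines the quantile level and the shape of the distribution, and Section 6 considers regression. The one-sided inequalities are proved in Appendix A.

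## 2 Scores and efficiency ratios

Throughout, $Y$ has distribution function $F$ and a density $f$ that is continuous and positive on an open interval $\mathcal X$ and zero elsewhere. Every log-concave density has such a version.

### 2.1 A general class of scores

Let $\gamma>0$. We call $\Psi$ a *score of order* $\gamma$ if each of its halves, $\phi(u)=\Psi(u)$ and $\phi(u)=-\Psi(-u)$ for $u>0$, has these properties:

- $\phi$ is nonnegative and locally absolutely continuous, including at $0$, where we set $\phi(0)=\phi(0+)$;
- $\phi(u)/u^\gamma$ is nonincreasing.

Thus $\Psi$ may jump at zero, need not be monotone, and satisfies
$$u\,\phi'(u)\le\gamma\,\phi(u)\quad\text{almost everywhere.}\tag{1}$$

The estimators of Maanan et al. (2026) have scores
$$\Psi(u)=\tau-\mathbf 1_{\{u<0\}}+h\,\psi(u),\qquad \tau\in(0,1),\quad h\ge0,$$
where, for a constant $k>0$, $\psi$ is one of
$$\psi_Q(u)=u,\qquad \psi_H(u)=\max\{-k,\min(u,k)\},\qquad \psi_B(u)=u\,(1-u^2/k^2)_+^2 .$$
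All three scores have order one. So do those of expectiles, of Huber M-quantiles, and of interpolations with different $h$ and $k$ on the two sides. The score of an $L^r$-quantile has order $r-1$.

### 2.2 The efficiency ratio

A point $q\in\mathcal X$ is a *target* of $\Psi$ if
$$\mathbb E\Psi(Y-q)=0,\qquad 0<\mathbb E\Psi(Y-q)^2<\infty,\qquad \mathbb E|\Psi'(Y-q)|<\infty .$$
For nondecreasing scores the last condition follows from the others, by (1) and absolute continuity near zero. Only the values of $\Psi$ on $\mathcal X-q$ matter, and conditions on $\Psi$ are imposed only there.

Write $p=F(q)$ for the effective level, and set
$$A=f(q)\{\Psi(0+)-\Psi(0-)\}+\mathbb E\Psi'(Y-q),\qquad B=\mathbb E\Psi(Y-q)^2 .$$
The usual asymptotic variance of the M-estimator is $\sigma_\Psi^2=B/A^2$, read as $+\infty$ if $A=0$. Our results concern this quantity and the ratio
$$R=\frac{\sigma_\Psi^2}{p(1-p)/f(q)^2}.$$

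For the three interpolations, $\sigma^2_\Psi$ is the variance in Theorems 1–3 of Maanan et al. (2026), and we denote the ratios by $R_Q$, $R_H$ and $R_B$. With $m=\mathbb EY$, the quadratic target solves $p+h(q-m)=\tau$. Expanding $B$, as in their Proposition 5, gives
$$R_Q=\frac{f(q)^2}{(f(q)+h)^2}\left\{1+\frac{2h\mu+h^2\operatorname{Var}Y}{p(1-p)}\right\},\qquad \mu=\mathbb E[(Y-m)\mathbf 1_{\{Y>q\}}]\ge0 .\tag{2}$$

### 2.3 Probability-space representation

For $0<t<1$ define
$$I(t)=f(F^{-1}(t)),\qquad v(t)=\Psi(F^{-1}(t)-q),\qquad W(t)=\int_0^tv .$$
Then $B=\int_0^1v^2$ and $A=\int_{(0,1)}I\,dv$, the latter integral being absolutely convergent. The function $W$ is nonpositive, vanishes at $0$ and $1$, and has a negative minimum at $p$. If $f$ is log-concave, then $I$ is concave, because $I'=(\log f)'\circ F^{-1}$.

Let $\Delta_r(t)=\min\{t/r,(1-t)/(1-r)\}$ for $0<r<1$, and put $\Delta_0(t)=1-t$ and $\Delta_1(t)=t$.

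**Proposition 1.** *Let $f$ be log-concave. There is a nonzero measure $\nu\ge0$ on $[0,1]$, depending only on $f$, such that every score with a target satisfies*
$$\int\Delta_r\,dv=\frac{-W(r)}{r(1-r)}\quad(0<r<1),\qquad A=\int_{[0,1]}\frac{-W(r)}{r(1-r)}\,\nu(dr).\tag{3}$$
*At an endpoint charged by $\nu$, the integrand is defined as a limit.*

*Proof.* Since $I$ is concave and nonnegative, Green's formula gives $I=\int\Delta_r\,\nu(dr)$ with
$$\nu(dr)=I(0+)\,\delta_0(dr)+I(1-)\,\delta_1(dr)-r(1-r)\,I''(dr).$$
If $0<r<1$, or if $r$ is a charged endpoint, then $\Delta_r$ is at most a multiple of $I$. Hence $\int\Delta_r\,dv$ converges absolutely.

Because $v$ is integrable, $t(1-t)v(t)\to0$ along some sequence approaching each endpoint. Integration by parts along these sequences gives the first identity. At charged endpoints it gives $-v(0+)$ and $v(1-)$, which are the stated limits. Fubini's theorem gives the second identity. ∎

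## 3 Convex interpolation

### 3.1 Lower bound

**Theorem 1.** *Let $\Psi$ be a nondecreasing score of order $\gamma\in(0,1]$ with target $q$. Assume that $f\le c_1F+c_0(1-F)$ on $\mathcal X$ for some $c_0,c_1\ge0$, and put $\Lambda=c_1p+c_0(1-p)$. Then*
$$\sigma_\Psi^2\ \ge\ \frac{p(1-p)}{(2\gamma+1)\Lambda^2}.$$
*If equality holds, then $F$ is uniform and each half of $\Psi$ is a positive multiple of $u^\gamma$.*

*Proof.* We split the distribution at $q$. Let $U_+$ have the law of $\Lambda(Y-q)/(1-p)$ given $Y>q$, and let $U_-$ have the law of $\Lambda(q-Y)/p$ given $Y<q$. Denote their densities and distribution functions by $g_\pm$ and $G_\pm$.

At corresponding points, $g_\pm=f/\Lambda$, while $F=p+(1-p)G_+$ on the right and $F=p(1-G_-)$ on the left. The assumption therefore becomes
$$g_\pm\le1-\theta_\pm G_\pm,\qquad \theta_+=\frac{(c_0-c_1)(1-p)}{\Lambda},\quad\theta_-=\frac{(c_1-c_0)p}{\Lambda}.$$
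Since $1-\theta_+=c_1/\Lambda$ and $1-\theta_-=c_0/\Lambda$, we have
$$\theta_\pm\le1,\qquad p\,\theta_++(1-p)\,\theta_-=0 .\tag{4}$$

Put $\omega=A/(\Lambda B)>0$, and define
$$\phi_+(u)=\omega(1-p)\,\Psi\!\left(\frac{(1-p)u}{\Lambda}\right),\qquad \phi_-(u)=-\omega p\,\Psi\!\left(-\frac{pu}{\Lambda}\right),$$
and $a_\pm=g_\pm(0)\phi_\pm(0)+\mathbb E\phi_\pm'(U_\pm)$. Lemma 2 of Appendix A shows that
$$2a_\pm+\gamma\theta_\pm\,\mathbb E\phi_\pm(U_\pm)-\mathbb E\phi_\pm(U_\pm)^2\ \le\ 2\gamma+1-\kappa\,\theta_\pm ,\tag{5}$$
where $\kappa$ depends only on $\gamma$.

The equation $\mathbb E\Psi(Y-q)=0$ says that $\mathbb E\phi_+(U_+)=\mathbb E\phi_-(U_-)$. A change of variables also gives
$$p\,a_++(1-p)\,a_-=\frac{\omega\,p(1-p)A}{\Lambda},$$
$$p\,\mathbb E\phi_+(U_+)^2+(1-p)\,\mathbb E\phi_-(U_-)^2=\omega^2p(1-p)B .$$
Add the two inequalities (5) with weights $p$ and $1-p$. By (4), every term containing $\theta_\pm$ cancels, leaving
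$$\frac{p(1-p)A^2}{\Lambda^2B}=p(1-p)\left(\frac{2\omega A}{\Lambda}-\omega^2B\right)\le2\gamma+1 .$$

If equality holds, both inequalities (5) are equalities. One of $\theta_\pm$ is nonpositive, so it is zero by the equality statement of Lemma 2. By (4), both are zero. The same statement then gives $g_\pm=1$ and $\phi_\pm(u)=(2\gamma+1)u^\gamma$ on $(0,1)$. ∎

**Remark 1.** Let $f$ be bounded, and let $\hat I$ be the least concave majorant of $I$. A supporting line of $\hat I$ at $p$ gives, for the scores of Theorem 1,
$$R\ \ge\ \frac1{2\gamma+1}\left(\frac{I(p)}{\hat I(p)}\right)^2 .$$
The last factor is one if $f$ is log-concave or if $q$ is a global mode. For $\Psi(u)=u$ and a symmetric unimodal law, we recover the Hodges–Lehmann bound. The majorant $\hat I$, and the passage from a variance ratio to a quadratic functional of the score, also appear in Feng et al. (2024).

### 3.2 Upper bound

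The possible loss is easier to bound. We use the standard crossing argument for distributions with increasing failure rate (Barlow and Proschan, 1975).

**Proposition 2.** *Let $f$ be log-concave, and let $\Psi$ be a nondecreasing score of order one with target $q$. Then $R\le2$, and the inequality is strict if $\Psi$ jumps at zero.*

*Proof.* Put $M=-W(p)$. Since $I\ge f(q)\Delta_p$, (3) gives $A\ge f(q)M/\{p(1-p)\}$.

Given $Y>q$, we can write $Y-q=\eta(E)$, where $E$ is standard exponential and $\eta$ is increasing with $\eta(0)=0$. The function $\eta$ is concave, because the hazard rate $I(t)/(1-t)$ is nondecreasing. Hence $w=\Psi\circ\eta$ is nondecreasing and $w(x)/x$ is nonincreasing.

Let $c=\mathbb Ew(E)=M/(1-p)$. The function $w(x)-cx$ has mean zero and can change sign only from positive to negative, while $w(x)+cx$ is strictly increasing. Their product therefore has nonpositive mean. Thus $\mathbb Ew(E)^2\le2c^2$, with equality only if $w(x)=cx$.

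Adding the corresponding bound on the left gives $B\le2M^2/\{p(1-p)\}$, strictly if $\Psi$ jumps. The result follows. ∎

## 4 Bisquare and other redescending interpolations

### 4.1 Reduction to monotone scores

The bisquare score need not be monotone, so Theorem 1 does not apply to it directly. We replace it by its isotonic regression. That construction is classical; what we need in addition is that it preserves the order of the score.

**Proposition 3.** *Let $f$ be log-concave, and let $\Psi$ be a score of order $\gamma$ with target $q$. There is a nondecreasing score $\Psi^*$ of order $\gamma$ with target $q$ such that*
$$0\le A\le A^*,\qquad B^*\le B .$$
*Moreover, $B^*=B$ only if $\Psi^*=\Psi$ away from zero.*

*Proof.* Let $W^*$ be the greatest convex minorant of $W$ on $[0,1]$. It agrees with $W$ at $0$, $p$ and $1$, and it is affine on each component of $\{W^*<W\}$. At any other contact point, it touches a differentiable function from below, so it is differentiable there with derivative $v$.

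Thus $v^*=(W^*)'$ exists on $(0,1)\setminus\{p\}$. It is nondecreasing, nonpositive before $p$ and nonnegative after $p$. Define $\Psi^*(u)=v^*(F(q+u))$.

To check the order, write $u(t)=F^{-1}(t)-q$ and take $p<t_1<t_2<1$. If $[t_1,t_2]$ contains no contact point, then $v^*(t_1)=v^*(t_2)$ and there is nothing to prove. Otherwise let $r_1\le r_2$ be its first and last contact points. Then $v^*(t_i)=v(r_i)$, and
$$\frac{v^*(t_2)}{u(t_2)^\gamma}\le\frac{v(r_2)}{u(r_2)^\gamma}\le\frac{v(r_1)}{u(r_1)^\gamma}\le\frac{v^*(t_1)}{u(t_1)^\gamma}.$$
The left half is treated in the same way. Together with monotonicity, this makes each half locally Lipschitz away from zero and absolutely continuous up to zero.

On each component of $\{W^*<W\}$, the function $v^*$ is the average of $v$, and elsewhere $v^*=v$. Hence $\int v^*=0$, and Jensen's inequality gives $B^*\le B$ with the stated equality case. Also $B^*>0$, since $W^*(p)<0$. So $q$ is a target of $\Psi^*$. Finally, (3) and $W^*\le W\le0$ give $0\le A\le A^*$. ∎

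**Remark 2.** For the three interpolations, $|\Psi|\ge\min(\tau,1-\tau)$. Under log-concavity, (3) then gives $A>0$ at every root of $q\mapsto\mathbb E\Psi(Y-q)$. All roots lie in $\mathcal X$, and the derivative at a root is $-A$. There is therefore exactly one root. For log-concave laws, this verifies the assumption of a unique regular population solution that Maanan et al. (2026) make for the bisquare.

### 4.2 The sharp efficiency bound

**Theorem 2.** *Let $f$ be log-concave, and let $\Psi$ be a score of order $\gamma\in(0,1]$ with target $q$. Then*
$$R\ \ge\ \frac1{2\gamma+1}.$$
*Equality holds if and only if $F$ is uniform and each half of $\Psi$ is a positive multiple of $u^\gamma$. It is attained at every effective level $p\in(0,1)$.*

*Proof.* A supporting line of the concave function $I$ at $p$ verifies the hypothesis of Theorem 1 with $\Lambda=f(q)$. Apply that theorem to the score $\Psi^*$ of Proposition 3. This gives the inequality and the necessity of the equality conditions.

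Conversely, take $F$ uniform on $(0,1)$ and $q=p$. Up to a positive factor, the power score with this target is
$$\Psi(u)=p\left(\frac{u}{1-p}\right)^\gamma\ \ (u>0),\qquad \Psi(u)=-(1-p)\left(\frac{|u|}{p}\right)^\gamma\ \ (u<0).$$
It has $A=1$ and $B=p(1-p)/(2\gamma+1)$. ∎

The sharp constant is thus $1/3$ for expectiles and $1/(2r-1)$ for $L^r$-quantiles with $1<r\le2$.

**Corollary 1.** *For every log-concave $f$ and all $\tau\in(0,1)$, $h\ge0$ and $k>0$,*
$$\tfrac13<R_Q<2,\qquad\tfrac13<R_H<2,\qquad\tfrac13<R_B .$$
*None of these five constants can be improved, for any fixed $\tau$.*

*Proof.* The scores have order one and jump at zero, so Theorem 2 and Proposition 2 give the strict inequalities.

As $h\to\infty$, the quadratic target tends to $m$, and (2) gives
$$R_Q\longrightarrow\frac{f(m)^2\operatorname{Var}Y}{F(m)(1-F(m))}.$$
This limit is $1/3$ for the uniform law and $2$ for the Laplace law.

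Now fix $h$ and let $k\to\infty$. For both $\psi_H$ and $\psi_B$, we have $\psi(u)\to u$ and $\psi'(u)\to1$ locally uniformly, with $|\psi(u)|\le|u|$ and $|\psi'|\le1$. By dominated convergence and Remark 2, the targets converge to the quadratic target, and $A$ and $B$ converge to their quadratic values. Hence $R_H$ and $R_B$ tend to $R_Q$. ∎

## 5 Efficiency comparisons

### 5.1 Influence of the effective level

Asymmetric scores can save two thirds of the variance at every effective level. Quadratic interpolation cannot: its best possible saving vanishes logarithmically in the tails.

**Proposition 4.** *Fix $p\in(1-1/e,1)$ and put $x=-\log(1-p)$. Let $R_*(p)$ be the infimum of $R_Q$ over all log-concave laws and all $(\tau,h)$ with effective level $p$. Then*
$$\left(1-\frac1x\right)^2\le R_*(p)\le\left(1-\frac1x\right)^2+\frac{2(1-p)}p .$$
*In particular, $1-R_*(p)\sim2/x$ as $p\to1$.*

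*Proof.* The function $-\log(1-F)$ is convex, and its value at $Y$ has mean one. Taking expectations in its tangent inequality at $q$ gives
$$1\ge x+\frac{f(q)}{1-p}\,(m-q).$$
Hence $q>m$ and $h=(\tau-p)/(q-m)\le f(q)/(x-1)$. The lower bound follows from (2).

For the standard exponential law, $q=x$, $f(q)=1-p$ and $\mu=x(1-p)$. Take $h=(\tau-p)/(x-1)$ and let $\tau\uparrow1$. Then
$$R_Q\longrightarrow\left(1-\frac1x\right)^2+\frac{1-p}p\cdot\frac{2x^2-2x+1}{x^2},\tag{6}$$
and the last fraction is at most $2$. ∎

### 5.2 Heavy tails and faster-growing scores

The next example shows why Theorem 2 requires both $\gamma\le1$ and log-concavity. Let
$$F_\xi(y)=1-(1+\xi y)^{-1/\xi},\qquad y>0,$$
be the generalized Pareto law, with $F_0$ the exponential law.

**Proposition 5.** *Let $\xi\ge0$, $\gamma>0$ and $q>0$. Put $\Psi(u)=-|u|^\gamma$ for $u<0$ and $\Psi(u)=c$ for $u>0$, with $c$ chosen so that $q$ is the target under $F_\xi$. As $q\downarrow0$,*
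$$(2\gamma+1)R=1+\left\{\frac{\gamma(1-\gamma)}{2(\gamma+1)^2}-\frac{3\gamma\xi}{2(\gamma+1)}\right\}q+O(q^2).$$
*If $\gamma=1$ and $\xi>0$, then $R\to(1+\xi)^{-2}$ as $q\to\infty$.*

*Proof.* Put $m_j=\int_0^q(q-y)^jf(y)\,dy$ for $j>-1$. Then $p=m_0$, $c=m_\gamma/(1-p)$, and
$$A=\gamma m_{\gamma-1}+\frac{f(q)m_\gamma}{1-p},\qquad B=m_{2\gamma}+\frac{m_\gamma^2}{1-p}.$$
Since $f(y)=1-(1+\xi)y+O(y^2)$,
$$m_j=\frac{q^{j+1}}{j+1}\left\{1-\frac{(1+\xi)q}{j+2}+O(q^2)\right\}.$$
Up to factors $1+O(q^2)$, we obtain
$$A=q^\gamma\left\{1-\frac{\xi q}{\gamma+1}\right\},\qquad \frac{f(q)^2}{p(1-p)}=\frac1q\left\{1-\frac{1+3\xi}2\,q\right\},$$
$$B=\frac{q^{2\gamma+1}}{2\gamma+1}\left\{1+\left(\frac{2\gamma+1}{(\gamma+1)^2}-\frac{1+\xi}{2\gamma+2}\right)q\right\}.$$
These give the expansion.

Now let $\gamma=1$ and $q\to\infty$. We have $m_1\sim q$, $m_2\sim q^2$ and $f(q)/(1-p)=1/(1+\xi q)$. Hence $A\to1+1/\xi$ and $f(q)^2B/(1-p)\to\xi^{-2}$, which gives the limit. ∎

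The bound $1/(2\gamma+1)$ therefore fails at the exponential law for each $\gamma>1$, and the bound $1/3$ fails at $F_\xi$ for each $\xi>0$.

A positive bound nevertheless survives. For $\xi>0$, let $\mathcal F_\xi$ be the class of laws for which $f^{-\xi/(1+\xi)}$ is convex on $\mathcal X$. It contains $F_\xi$, the Student law with $1/\xi$ degrees of freedom, and all log-concave laws.

**Theorem 3.** *Let $\xi>0$, and let $C(\xi)$ be the infimum of $R$ over $F\in\mathcal F_\xi$ and all nondecreasing scores of order one with a target. Then $C(\xi)<1/3$ and*
$$\frac1{3+3\xi+\xi^2}\le C(\xi)\le\frac1{(1+\xi)^2}.$$

*Proof.* Both upper bounds come from Proposition 5.

The derivative of $I^{1/(1+\xi)}$ is $-\xi^{-1}(f^{-\xi/(1+\xi)})'\circ F^{-1}$, so this function is concave. Repeat the construction in the proof of Theorem 1 with $\Lambda=f(q)$. A supporting line of $I^{1/(1+\xi)}$ at $p$ gives
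$$g_\pm\le(1-\theta_\pm G_\pm)^{1+\xi},$$
with $\theta_\pm$ satisfying (4). Lemma 3 of Appendix A replaces (5) by
$$2a_\pm+(1+2\xi)\theta_\pm\,\mathbb E\phi_\pm(U_\pm)-\mathbb E\phi_\pm(U_\pm)^2\le3+3\xi+\xi^2-\tfrac34\theta_\pm .$$
The terms in $\theta_\pm$ cancel as before, and we obtain $1/R\le3+3\xi+\xi^2$. ∎

The lower bound is asymptotically exact both as $\xi\to0$ and as $\xi\to\infty$. We do not determine $C(\xi)$ for fixed $\xi>0$.

### 5.3 Symmetric unimodal distributions

Over the class used by Hodges and Lehmann, the constant $1/3$ is special to $\tau=1/2$, even for the original interpolated estimators. By reflection it suffices to consider $\tau\ge1/2$.

**Proposition 6.** *Fix $\tau\in[1/2,1)$. Over symmetric unimodal laws with finite variance and all $h\ge0$,*
$$\inf R_Q=\frac{2(1-\tau)^2}{3\tau}.$$
*If $\tau>1/2$, the infimum of $R_H$ over these laws and all $h,k$ is zero.*

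*Proof.* Center the law at zero. The quadratic target has $q\ge0$ and $1/2\le p\le\tau$. The mass $1-p$ to the right of $q$ has density at most $f(q)$, so
$$\mu\ge\frac{(1-p)^2}{2f(q)},\qquad\operatorname{Var}Y\ge\frac{2(1-p)^3}{3f(q)^2}.$$
By (2), $R_Q$ is at least a convex combination of
$$1,\qquad\frac{1-p}{2p},\qquad\frac{2(1-p)^2}{3p}.$$
The last number is the smallest, and it decreases in $p$. This proves the lower bound. For $\tau=1/2$ it is approached by the uniform law.

For $\tau>1/2$, take $\epsilon\in(1-\tau,1/2)$ and, for small $\delta>0$,
$$f(y)=\epsilon+(1-2\epsilon)\,\delta^{-1}(1-|y|/\delta)_+,\qquad|y|<1 .$$
The point $q=\delta$ has level $p=1-\epsilon(1-\delta)<\tau$, and it is the quadratic target when $h=(\tau-p)/\delta$. As $\delta\to0$, (2) gives $R_Q\to2\epsilon^2/\{3(1-\epsilon)\}$. Now let $\epsilon\downarrow1-\tau$.

For the Huber score with $k=2\delta$, the same point is the target when
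$$h=\frac{\tau-p}{(1-2\epsilon)\delta+4\epsilon\delta^2}.$$
As $\delta\to0$, the product $hk$ stays bounded, and hence so does $B$. Since $A\ge h(1-2\epsilon)\to\infty$, we get $R_H\to0$. ∎

### 5.4 Numerical illustrations

At $x=3/2$, formula (6) gives $0.430$, in agreement with the 57% saving reported by Maanan et al. (2026). For the uniform law on $(0,1)$ with $\tau=1/2$, formula (2) becomes
$$R_Q=\frac{1+h+h^2/3}{(1+h)^2},$$
which is $0.366$ at $h=10$. By Corollary 1, no log-concave example reaches $1/3$.

At the effective level $0.99$, Proposition 4 places the best log-concave saving of quadratic interpolation between 36% and 39%. For the Student laws with three and five degrees of freedom, Theorem 3 bounds $R_Q$ and $R_H$ below by $9/37$ and $25/91$, respectively, for all tuning parameters.

## 6 Regression extensions

The bound also applies when the conditional distribution varies with the covariates. Suppose that, given $X$, the response has a log-concave density, and that $X^\top\beta$ is both its $p$-quantile and a target of $\Psi$. Let $A_X$, $B_X$ and $f_X$ be the conditional versions of $A$, $B$ and $f(q)$. The sandwich covariance of the regression M-estimator is
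$$V_\Psi=\mathbb E[A_XXX^\top]^{-1}\,\mathbb E[B_XXX^\top]\,\mathbb E[A_XXX^\top]^{-1}.$$

**Proposition 7.** *In this setting, let $\Psi$ have order $\gamma\in(0,1]$. Assume that the matrices in $V_\Psi$ and $\mathbb E[f_X^2XX^\top]$ are finite and invertible. Then*
$$V_\Psi\succeq\frac{p(1-p)}{2\gamma+1}\,\mathbb E[f_X^2XX^\top]^{-1}.$$

*Proof.* The matrix Cauchy–Schwarz inequality gives $V_\Psi^{-1}\preceq\mathbb E[(A_X^2/B_X)XX^\top]$. By Theorem 2, $A_X^2/B_X\le(2\gamma+1)f_X^2/\{p(1-p)\}$. Taking inverses completes the proof. ∎

For a linear model with an intercept and log-concave errors independent of $X$, the conditional assumptions hold once the target of the error law is absorbed into the intercept. Then $V_\Psi$ is $R$ times the asymptotic covariance of quantile regression at the effective level. The constants in Corollary 1 are therefore valid and sharp for every linear combination of the coefficients.

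## Appendix A. Proofs of the one-sided inequalities

### A.1 An auxiliary kernel

Fix $0<\gamma\le1$ and $\theta\le1$. For $0<s<1$ define
$$z=\frac{(1-\theta)s}{1-\theta s},\qquad b(s)=z^{\gamma+1},\qquad H(s)=(1-b(s))(1-\theta s),$$
$$K(s)=\frac{\gamma\theta}2+\gamma\,b(s)\left(\frac1s-\frac\theta2\right)-H'(s).$$
Then $0\le b\le1$, the functions $H'$ and $K$ are bounded, $H(0+)=1$ and $H(1-)=0$.

**Lemma 1.** *With $\kappa=\gamma(2\gamma+1)/(2\gamma+2)$,*
$$\int_0^1K^2\,ds\le2\gamma+1-\kappa\theta .$$
*If $\gamma=1$, then also $\int_0^1K\,ds=3/2$.*

*Proof.* Put $\alpha=1+\gamma/2$, and suppose first that $\theta<1$. The map $s\mapsto z$ is an increasing bijection of $(0,1)$ with $z'/z=1/\{s(1-\theta s)\}$. Hence
$$K=\alpha\theta(1-b)+(2\gamma+1)\,b/s .\tag{7}$$
Let $D=1-\theta+\theta z>0$ and $P=\theta+(1-\theta)z^\gamma$. Then
$$s=\frac zD,\qquad ds=\frac{1-\theta}{D^2}\,dz,\qquad K=\alpha P+\frac{3\gamma}2\,z^\gamma D .$$

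Set $Z=(1-\theta)\int_0^1Pz^\gamma D^{-1}\,dz$. Integration by parts and substitution give
$$\int_0^1P^2\,ds=1-\int_0^1s\,d(P^2)=1-2\gamma Z,$$
$$\int_0^1Pz^\gamma D\,ds=Z,\qquad\int_0^1z^{2\gamma}D^2\,ds=\frac{1-\theta}{2\gamma+1}.$$
Since $3-2\alpha=1-\gamma$, it follows that
$$\int_0^1K^2\,ds=\alpha^2+\alpha\gamma(1-\gamma)Z+\frac{9\gamma^2(1-\theta)}{4(2\gamma+1)}.\tag{8}$$

Multiplication by $D$ verifies the identity
$$\frac{(1-\theta)Pz^\gamma}D=z^{2\gamma}+\theta\left(z^\gamma-z^{2\gamma}-z^{2\gamma+1}\right)-\frac{\theta^2z^{\gamma+1}(1-z^{\gamma+1})}D .$$
Dropping the last term and integrating, we obtain
$$Z\le\frac1{2\gamma+1}\left(1-\frac\theta{2\gamma+2}\right).\tag{9}$$
When $\theta=1$, we have $K\equiv\alpha$, so (8) and (9) hold with $Z=0$.

Because $\gamma\le1$, the coefficient of $Z$ in (8) is nonnegative, and we may insert (9). The first claim then follows from the identities
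$$\alpha^2+\frac{\alpha\gamma(1-\gamma)+9\gamma^2/4}{2\gamma+1}=2\gamma+1,\qquad\frac1{2\gamma+1}\left\{\frac{\alpha\gamma(1-\gamma)}{2\gamma+2}+\frac{9\gamma^2}4\right\}=\kappa .$$

For $\gamma=1$ and $\theta<1$, we have $K=\frac32(P+zD)$ and
$$\int_0^1P\,ds=1-(1-\theta)\int_0^1\frac zD\,dz=1-\int_0^1zD\,ds .$$
This gives the second claim, which is immediate for $\theta=1$. ∎

### A.2 The inequality used in Theorem 1

In the rest of the appendix, $U$ has distribution function $G$ and a density $g$ that is continuous and positive on $[0,L)$ and zero elsewhere, where $L\le\infty$. The function $\phi\ge0$ is nondecreasing and locally absolutely continuous on $[0,L)$, satisfies (1), and has $\mathbb E\phi(U)^2<\infty$. We write
$$a=g(0)\phi(0)+\mathbb E\phi'(U),\qquad S=G(U),$$
so that $S$ is uniform on $(0,1)$.

**Lemma 2.** *Let $0<\gamma\le1$ and $\theta\le1$, and assume that $g\le1-\theta G$ on $[0,L)$. Then*
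$$a+\frac{\gamma\theta}2\,\mathbb E\phi(U)\le\mathbb E[K(S)\phi(U)],\tag{10}$$
*and*
$$2a+\gamma\theta\,\mathbb E\phi(U)-\mathbb E\phi(U)^2\le2\gamma+1-\kappa\theta .\tag{11}$$
*If $\theta\le0$ and (11) is an equality, then $\theta=0$, $U$ is uniform on $(0,1)$, and $\phi(u)=(2\gamma+1)u^\gamma$.*

*Proof.* Write $s=G(u)$. The assumption and Jensen's inequality give
$$u=\int_0^s\frac{dt}{g(G^{-1}(t))}\ge\int_0^s\frac{dt}{1-\theta t}\ge\frac s{1-\theta s/2}.\tag{12}$$
Split $g\phi'$ into the parts $b\,g\phi'$ and $(1-b)g\phi'$. Bound the first by (1) and (12), and the second by the assumption on $g$ together with $\phi'\ge0$. This gives
$$g\phi'\le\gamma\,b(s)\left(\frac1s-\frac\theta2\right)g\phi+H(s)\,\phi'\quad\text{almost everywhere.}\tag{13}$$

Next, $H(G(u))=\mathbb E[-H'(S)\mathbf 1_{\{U>u\}}]$ and $\mathbb E[-H'(S)]=1$. Since $H'$ is bounded and $\mathbb E\phi(U)<\infty$, Fubini's theorem gives
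$$\phi(0)+\int_0^LH(G(u))\,\phi'(u)\,du=\mathbb E[-H'(S)\phi(U)].\tag{14}$$
Integrating (13), and using (14) and $g(0)\le1$, proves (10).

By (10), the left side of (11) is at most
$$\int_0^1K^2\,ds-\mathbb E\{\phi(U)-K(S)\}^2 ,$$
so Lemma 1 proves (11).

Suppose that $\theta\le0$ and that (11) is an equality. Then $\phi=K\circ G$, and (13) is an equality almost everywhere. By (7), $K(1-)=2\gamma+1$, so $\phi$ is positive near $L$. Since $b>0$, both inequalities in (12) are equalities for some $u$ arbitrarily close to $L$. The second forces $\theta=0$, and the first then forces $g\equiv1$ on $[0,L)$. Finally, (7) gives $\phi(u)=(2\gamma+1)u^\gamma$. ∎

### A.3 The inequality used in Theorem 3

**Lemma 3.** *Let $\gamma=1$, $\xi>0$ and $\theta\le1$, and assume that $g\le(1-\theta G)^{1+\xi}$ on $[0,L)$. Then*
$$2a+(1+2\xi)\theta\,\mathbb E\phi(U)-\mathbb E\phi(U)^2\le3+3\xi+\xi^2-\tfrac34\theta .$$

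*Proof.* If $0\le\theta\le1$, then $g\le1-\theta G$, so (10) applies. By Lemma 1, the left side is at most
$$\int_0^1(K+\xi\theta)^2\,ds\le3-\tfrac34\theta+3\xi\theta+\xi^2\theta^2 ,$$
which gives the claim.

If $\theta<0$, put $\rho=(1-\theta s)^{-\xi}\in(0,1)$, where $s=G(u)$. Then
$$u\ge\int_0^s(1-\theta t)^{-1-\xi}\,dt=\frac{1-\rho}{\xi|\theta|}.$$
The integrand is at least $\rho/(1-\theta t)$, so Jensen's inequality also gives $u\ge\rho s/(1-\theta s/2)$. Therefore the weight $\tilde b=1-\rho+\rho b\in[0,1]$ satisfies
$$\frac{\tilde b}u\le\xi|\theta|+b\left(\frac1s-\frac\theta2\right),\qquad(1-\tilde b)\,g\le H(s).$$
Split $g\phi'$ with $\tilde b$ in place of $b$, and use (1) and (14). This gives
$$a+\left(\tfrac12+\xi\right)\theta\,\mathbb E\phi(U)\le\mathbb E[K(S)\phi(U)].$$
The left side of the asserted inequality is therefore at most $\int_0^1K^2\,ds\le3-\frac34\theta$. ∎
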